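# Profit Reallocation under Side Payments in Tree-based Data Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profit reallocation mechanisms (PRMs) reward the originator of a dataset with a share of the payments made when products built on it are resold. They presuppose that the platform sees those payments. We study tree-based data trading when the platform controls delivery, but each seller may commit to any dominant-strategy side deal with her direct buyers. Valuations are nonnegative, finitely supported and Markovian. With personalized prices, as in the existing model, every PRM collapses: nothing is reallocated in equilibrium.

We show that branching offers a way out. If a seller must post one price to all her buyers, a low price is a public good, and they are reluctant to pay for it. Suppose that each buyer is absent with at least constant probability. Suppose also that the market is *$m$-thick*: no buyer's subtree is worth more than $1/m$ of the revenue that her seller's subtree would yield to an integrated firm posting one price per product. On trees of depth $d$, once $m$ exceeds a constant multiple of $d^2\log d$, a budget-balanced PRM gives the originator a $1-O((d^2\log m/m)^{1/4})$ fraction of the integrated revenue in every backward-induction equilibrium. It needs no further knowledge of the prior. The order $d^2\log d$ is optimal in the worst case: below a constant multiple of it, there are markets in which every PRM leaves the originator an $e^{-\Omega(d)}$ fraction. Splitting payments nonlinearly, or as a function of earlier prices, can lower the threshold by at most a logarithmic factor.

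## 1 Introduction

Much of the value of a dataset arises several sales away from whoever collected it. A buyer turns the data into a product, sells copies to many customers, and some of them do the same. At every step the buyer keeps an information rent, so the originator's share can shrink exponentially with the length of the cascade. *Profit reallocation* responds by routing part of each payment to the buyer's ancestors [17, 9]. Ma, Xin, Li, Zheng and Deng [10] develop this idea on trees. They show how to compute equilibria, and prove that every PRM weakly expands trade when valuations are positive and homogeneous.

These analyses take the recorded price to be the real one. A platform may control who can use a product, but it cannot stop two parties from exchanging money elsewhere. A seller who must give up part of her revenue can list her product for free and collect a private fee. Both [9] and [10] leave robustness to collusion open. Can a platform reallocate profits that the traders are free to hide?

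To answer this, we let every seller commit to a *side deal* with her buyers (Section 3). A deal may make the posted price depend on all buyers' messages, randomize, threaten to withhold the product, dictate who buys, and move money in either direction. We require that truthful participation be a dominant strategy. If prices can be personalized, such deals undo every PRM completely (Section 4).

Our remedy uses the feature that separates trees from chains. We require a seller to post *one price* to all her buyers. A buyer who ignores the side deal then still enjoys any discount that the others have paid for. If buyers are sometimes absent, the seller cannot tell that he is free riding.

The classical $\sqrt n$ bounds on what $n$ agents will pay for a public good suggest that evasion is now hard, but they do not settle the question. Side deals can still be profitable. Each intermediary holds only a small stake in downstream revenue, so she may destroy much of it for a modest fee. Her gains also raise her own willingness to pay, which invites a side deal one level up. We prove that side income is bounded by a small multiple of the payments collected and the downstream revenue sacrificed, plus a lower-order term. We then shade the direct seller's share slightly below her royalty rate. The larger part of the loss is then incurred once instead of at every level (Section 5).

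For nonnegative, finitely supported Markov valuations, our contributions are:

- **Collapse.** With personalized prices, or with one price but no absent buyers, every reallocation rule gives each seller exactly her baseline resale profit (Theorem 1).
- **Recovery.** With one price and a constant absence probability, the originator earns a $1-o(1)$ fraction of the integrated revenue in every $m$-thick market with $m\gg d^2\log d$ (Theorem 2). Neither homogeneity nor regularity is needed.
- **An exponential gain at constant branching.** In homogeneous $n$-ary markets with one price and absent buyers, the originator's profit in symmetric equilibria grows with depth at a $1-O(\sqrt{\log n/n})$ fraction of the growth rate of total value (Theorem 3).
- **Tightness.** In the worst case, thickness $\Omega(d^2\log d)$ is necessary for PRMs, even those tailored to the prior. Thickness $\Omega(d^2)$ is necessary for all reallocation rules (Theorem 4).

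The results are asymptotic, and we have not tried to make the constants small.

## 2 Related Work

*Profit reallocation.* Xin et al. [17] propose TBDS, which passes a fixed fraction of each player's income to her parent. Ma et al. study general PRMs on chains [9] and trees [10]. We adopt the game of [10] and its bottom-up view of equilibrium, and our mechanism changes one coefficient of TBDS. The guarantees in [9, 10] are weak improvements over the baseline, without side payments. That revenue sharing aligns pricing incentives is familiar from supply chains [3].

*Collusion and off-platform payments.* Laffont and Martimort [8] and Che and Kim [4] model collusion as a side mechanism constrained by the colluders' private information. Side contracts are also central to transaction fee design [14, 5]. The threat model closest to ours is that of Ganesh, Thomas and Weinberg [6, 7], whose miner may run any off-chain mechanism and censor individual users. Theorem 1 is the analogue of their entry-fee attack. They ask when off-chain mechanisms are unprofitable in a single auction. We allow side deals to occur and bound their cumulative damage over many rounds of resale.

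*Free riding.* Rob [13] and Mailath and Postlewaite [11] show that large groups cannot be made to pay for a non-excludable good. Al-Najjar and Smorodinsky [1] trace this to a bound on average influence. Xi and Xie [16] analyze the $\sqrt n$ revenue rate and thresholds up to $\sqrt{n\log n}$ below the mean. Making contributors pivotal is an old device [2], and Segal [15] discusses how noise defeats it. The first step of Lemma 2 and the threshold deals in Section 6 come from this literature. What we add is a bound that accounts for prices, rebates and downstream stakes and can be iterated along a tree, together with a matching multi-level lower bound.

## 3 Model

### 3.1 Tree-Based Data Trading Game

As in [10], the players form a tree of depth $d$ whose root $r$ originates the data. We write $\mathrm{Children}(i)$, $\mathrm{Path}(i)$ and $\mathrm{Desc}(i)$ for the children, strict ancestors and strict descendants of $i$, and $\mathrm{Subtree}(i)=\mathrm{Desc}(i)\cup\{i\}$. The *height* of $i$ is the depth of her subtree. A player who buys from her parent gains her private valuation $v_i$ and may sell to all her children. A product can be obtained only by buying it on the platform.

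**Assumption 1 (Valuations).** Valuations are nonnegative and finitely supported, and $v_r>0$ is fixed. Their commonly known joint law is $\prod_{j\ne r}f_j(v_j\mid v_{\mathrm{Parent}(j)})$. A player with valuation $0$ is *absent*: she takes no action, and all her descendants are absent.

Assumption 1 holds throughout. The positive results also use the following.

**Assumption 2 (Uncertain Attendance).** There is $\varepsilon>0$ such that $\Pr[v_j=0\mid v_{\mathrm{Parent}(j)}]\ge\varepsilon$ for every $j\neq r$.

### 3.2 Reallocation and Pricing

When $j$ buys at price $p_j\ge0$, a *reallocation rule* pays nonnegative amounts, totalling at most $p_j$, to the players in $\mathrm{Path}(j)$. These amounts may be arbitrary functions of the prices on the path from $r$ to $j$.

A *PRM* is a linear rule, which pays $\pi(j,i)p_j$ to ancestor $i$. It is *budget-balanced* if the shares of each payment sum to one. The *baseline* gives each payment to the direct seller.

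Under *personalized prices* a seller posts a separate price to each child, as in [10]. Under *one price* these prices must be equal. In both cases she can *withhold* the product by posting a prohibitive price.

### 3.3 Side Deals and Solution Concept

Let $U_i$ be the expected resale profit of player $i$ once she holds the data, counting both platform receipts and side payments. Her willingness to pay is $s_i=v_i+U_i$. Leaves and absent players have $U_i=0$.

**Definition 1 (Side Deal).** After acquiring the data, seller $i$ commits to a mechanism of the following form.

1. Each child $j$ reports a positive valuation in the support of $f_j(\cdot\mid v_i)$, or stays silent. Absent children are silent.
2. The reports determine a finite lottery over outcomes. An outcome consists of the posted prices and, for each child who reported, a purchase decision $x_j\in\{0,1\}$ and a side payment $b_j\in\mathbb R$ to the seller.
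3. A silent child has $b_j=0$ and may buy at the posted price.

A reporting child has utility $x_j(s_j-p_j)-b_j$, and a silent one has utility $(s_j-p_j)^+$. The deal is *admissible* if, whatever the others report, each present child maximizes her expected utility by reporting truthfully, with silence among her alternatives.

Honestly posting a price is an admissible deal.

**Definition 2 (Equilibrium).** An equilibrium assigns to each seller, from the leaves upward, an admissible deal that maximizes $U_i$ given the deals below her. Under a PRM the deal is a function of $v_i$, like the simplified strategies of [10]. Under a general rule it may also depend on the prices along her path. Ties are broken arbitrarily.

Equilibria exist under every PRM. To see this, use the total payments $\tau_j=x_jp_j+b_j$ as variables. The seller's objective and constraints are linear in each price between consecutive points of the finite set consisting of $0$ and the possible values of the $s_j$. Higher prices are never needed. Her problem is therefore a feasible, bounded, finite linear program.

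Whenever a seller $i$ is fixed, expectations are conditional on her information and on her holding the data. Her children's valuations are then independent.

### 3.4 Benchmarks

The *total value* of a subtree is
$$W_i(v_i)=\mathbb E\Big[\sum_{k\in\mathrm{Subtree}(i)}v_k\;\Big|\;v_i\Big].$$
Its *integrated revenue* is $0$ at a leaf and otherwise
$$\Pi_i(v_i)=\max_{p\ge0}\sum_{j\in\mathrm{Children}(i)}\mathbb E\big[\mathbf 1\{v_j\ge p\}\,(p+\Pi_j(v_j))\mid v_i\big].$$
Thus $\Pi_r$ is what the originator would earn if she saw each seller's valuation, chose that seller's one price, kept all payments, and faced no side deals.

**Definition 3 (Thickness).** The market is *$m$-thick* if $W_j(v_j)\le\Pi_i(v_i)/m$ almost surely, for every seller $i$ and child $j$.

Finally, the *remittance* $R_i\ge0$ is the expected amount that $\mathrm{Desc}(i)$ pays on the platform and that is not returned to $\mathrm{Subtree}(i)$.

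**Lemma 1 (Accounting).** *Under any reallocation rule and in any equilibrium,*
$$U_i+R_i=\sum_{j\in\mathrm{Children}(i)}\mathbb E[\tau_j+x_jR_j],\qquad U_i\ge0,\qquad s_i+R_i\le W_i. \tag{1}$$

*Proof.* The children's payments and remittances go either to $i$ or out of her subtree, which gives the identity. Withholding earns $0$, so $U_i\ge0$. Silence has nonnegative utility, so $\mathbb E\tau_j\le\mathbb E[x_js_j]$. By induction, $U_i+R_i\le\sum_j\mathbb EW_j=W_i-v_i$. ∎

## 4 Collapse under Side Deals

We use the optimality of posted prices for a single buyer.

**Fact 1 (Myerson [12]).** *If a single buyer has a finitely supported value $s\ge0$, every incentive-compatible and individually rational mechanism has expected payment at most $\max_{p\ge0}p\Pr[s\ge p]$.*

In the game of [10], the willingness to pay under the baseline is
$$s_i^0(v_i)=v_i+\sum_{j\in\mathrm{Children}(i)}\max_{p\ge0}p\Pr[s_j^0\ge p\mid v_i].$$

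**Theorem 1.** *Suppose that prices are personalized, or that there is one price and no player is ever absent. Then under every reallocation rule, every equilibrium has $R_i=0$ and $s_i=s_i^0$ for all $i$.*

*Proof.* The claim holds at the leaves. Suppose it holds for the children of $i$ after every price history. By (1) and Fact 1, $U_i+R_i\le s_i^0-v_i$.

Let $p_j^*$ attain the $j$-th maximum in the definition of $s_i^0$. With personalized prices, the seller posts $0$ to each child whose report has $s_j^0\ge p_j^*$, charges her $b_j=p_j^*$, and withholds from the others. With one price and no absence, she withholds from everyone if anyone is silent. Otherwise she posts $0$ and prescribes $x_j=\mathbf 1\{s_j^0\ge p_j^*\}$ and $b_j=x_jp_j^*$.

Both deals are admissible and earn $s_i^0-v_i$. Since $R_i\ge0$, the claim follows. ∎

A positive result must therefore exclude both personalized prices and certain attendance.

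## 5 Profit Reallocation under One Price

Throughout this section there is one price and Assumption 2 holds.

### 5.1 The Mechanism

**Definition 4 (Shaded Cascade).** For $a,\gamma\in(0,1]$, the PRM $\pi^{a,\gamma}$ gives a non-root ancestor at distance $t$ from the buyer the share
$$\gamma a\quad\text{if }t=1,\qquad a(1-a)^{t-1}\quad\text{if }t\ge2.$$
The root receives the remainder.

The mechanism is budget-balanced, and $\gamma=1$ gives TBDS. Let $X_i$ be the expected platform payments of $\mathrm{Desc}(i)$, where a payment at distance $t$ from $i$ has weight $(1-a)^{t-1}$. Put $Y_i=(1-a)X_i$. For a non-root seller,
$$X_i=\mathbb E\sum_jx_j(p+Y_j),\qquad U_i=a\,\mathbb E\sum_jx_j(\gamma p+Y_j)+\mathbb E\sum_jb_j. \tag{2}$$
For every seller define
$$A_i=\max_{p\ge0}\sum_j\mathbb E\big[\mathbf 1\{s_j\ge p\}(\gamma p+Y_j)\big].$$

Consider a payment at distance $t$ below a non-root player $i$. At most a $1-(1-a)^t$ fraction of it stays in her subtree, so $R_i\ge Y_i$. The root receives all of her children's payments and remittances. Lemma 1 and the option of pricing honestly now give
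$$s_i+Y_i\le W_i\ \text{ and }\ U_i\ge aA_i\quad(i\ne r),\qquad\qquad U_r\ge A_r. \tag{3}$$

### 5.2 Local Guarantee for a Single Seller

**Lemma 2 (Local Guarantee).** *Let $m\ge3$, $\delta\ge\sqrt{\ln m/(\varepsilon m)}$, $256\delta\le a\le1/16$ and $\gamma=1-32\delta/a$. Fix an equilibrium under $\pi^{a,\gamma}$, a non-root seller $i$, and a valuation with $A_i>0$. Suppose every child $j$ almost surely satisfies*
$$s_j\le A_i/m,\qquad Y_j\le A_i/m,\qquad aY_j\le8s_j.$$
*Then $(1-\delta)A_i\le X_i\le8A_i$. Consequently $Y_i\ge(1-2a)A_i$ and $aY_i\le8s_i$.*

*Proof Sketch.* Write $X_i=P+Q$, where $P$ is what the children pay on the platform and $Q$ is the downstream part. A buyer will pay on the side only for his influence on the price, because he can imitate an absent player. Summing these influences bounds side income by about $32\delta(A_i-Q)$.

An optimal deal is at least as good as honest pricing, so side income is at least $a(A_i-Q-\gamma P)$. Comparing the two bounds gives $(1-32\delta/a)(A_i-Q)\lesssim\gamma P$. Our choice of $\gamma$ turns this into $P+Q\gtrsim A_i$. The full proof, which also handles rebates, is in Appendix A.1. ∎

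### 5.3 Global Guarantee for the Originator

**Theorem 2.** *Let the market be $m$-thick with $m\ge6$, have depth $d$, and satisfy Assumptions 1 and 2. Put*
$$\delta=\sqrt{\frac{2\ln m}{\varepsilon m}},\qquad a=4\sqrt{\delta/d},\qquad\gamma=1-8\sqrt{\delta d},$$
*and suppose that $\delta d\le2^{-12}$. Under one price and $\pi^{a,\gamma}$, every equilibrium satisfies*
$$U_r\ge\big(1-16\sqrt{\delta d}\,\big)\,\Pi_r.$$

*Proof.* The parameters meet the conditions of Lemma 2 with $m/2$ in place of $m$. Let $\beta=1-2a$, and note that
$$\gamma\beta^d\ge1-8\sqrt{\delta d}-2ad=1-16\sqrt{\delta d}\ge\tfrac34.$$
We show by induction on $h$ that every non-root player of height $h$ satisfies
$$Y_i\ge\gamma\beta^h\Pi_i\qquad\text{and}\qquad aY_i\le8s_i. \tag{4}$$
For leaves and absent players, $Y_i=\Pi_i=0$.

Let $i$ be a seller of height $h$, possibly the root, whose children satisfy (4). Evaluate the objective defining $A_i$ at the price that attains $\Pi_i$. Since $s_j\ge v_j$,
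$$A_i\ge\gamma\beta^{h-1}\Pi_i\ge\tfrac34\Pi_i. \tag{5}$$

Suppose $i\ne r$. If $\Pi_i=0$, thickness forces all children to be absent, and (4) is trivial. Otherwise (3), thickness and (5) give
$$\max\{s_j,Y_j\}\le W_j\le\Pi_i/m\le A_i/(m/2).$$
Lemma 2 yields $Y_i\ge\beta A_i$ and $aY_i\le8s_i$, which proves (4).

At the root, (3) and (5) give $U_r\ge A_r\ge\gamma\beta^{d-1}\Pi_r$. ∎

For constant $\varepsilon$ and $d\ge2$, the hypothesis holds once $m$ is a large enough multiple of $d^2\log d$, and the loss is $O((d^2\log m/m)^{1/4})$. The platform needs to know only $d$, $m$ and $\varepsilon$. It never has to detect a side payment.

### 5.4 Comparison with the Baseline

For the homogeneous valuations of [10], with absence allowed, a constant branching factor helps at every depth. Take the complete $n$-ary tree with $v_r=1$ and $v_j=Z_jv_{\mathrm{Parent}(j)}$. Here the $Z_j$ are independent copies of a finitely supported $Z\ge0$ with $\Pr[Z=0]\ge\varepsilon$ and largest value $\bar z>0$. Put
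$$\nu=\mathbb EZ,\qquad\rho=\max_tt\Pr[Z\ge t]\le\nu.$$
The total value is $\sum_{k=0}^d(n\nu)^k$. The recursion for $s^0$ gives the originator a baseline profit of $\sum_{k=1}^d(n\rho)^k$.

An equilibrium is *symmetric* if all sellers at the same depth use the same deal, scaled by their valuations. Such equilibria exist under $\pi^{a,\gamma}$, because by induction these sellers face scaled copies of one problem.

**Theorem 3.** *In this market let $m=n\rho/(2\bar z)$ and $\delta=\sqrt{\ln m/(\varepsilon m)}$, and suppose that $m\ge3$ and $\delta\le2^{-12}$. Under one price and $\pi^{256\delta,\,7/8}$, for every depth $d$, every symmetric equilibrium satisfies*
$$U_r\ge\tfrac78\,n\rho\,\big((1-512\delta)\,n\nu\big)^{d-1}.$$

*Proof.* The children of a present seller $i$ have $s_j=\hat sv_j$ and $Y_j=\hat Yv_j$, with common coefficients $\hat s\ge1$ and $\hat Y\ge0$. Price $0$ shows that $A_i\ge n\nu\hat Yv_i$. The monopoly price for $s_j$ shows that $A_i\ge\frac78n\rho\hat sv_i$. Hence $s_j,Y_j\le A_i/m$, and Lemma 2 applies inductively.

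So $A_i/v_i$ is at least $\frac78n\rho$ at height one, and grows by a factor of at least $(1-512\delta)n\nu$ per level. Finally $U_r\ge A_r$. ∎

If $Z$ takes at least two positive values, then $\rho<\nu$. For all $n$ above a constant depending on $Z$, the originator therefore earns exponentially more, in $d$, than under the baseline. By Theorem 1, she also earns exponentially more than under any rule with personalized prices.

## 6 Tightness of the Thickness Threshold

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds for all $m\ge2$.*

*(a) If $d\ge C\sqrt{m/\ln m}$, there is an $m$-thick market of depth $d$ in which, under one price, every equilibrium of every PRM has $U_r\le e^{-cd}\,\Pi_r$.*

*(b) If $d\ge C\sqrt m$, there is an $m$-thick market of depth $d$ in which the same bound holds for every equilibrium of every reallocation rule, under either pricing regime.*

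*Both markets satisfy Assumptions 1 and 2 with $\varepsilon=1/2$. The PRM or rule may depend on the market.*

*Proof Sketch.* Each seller faces many small resellers and about $k$ users, who value the product at $1$ and do not resell. By threatening to withhold unless enough users come forward, she earns $\Omega(\sqrt k)$ off the platform. Under a PRM more is true: either she earns $\Omega(\sqrt{k\ln k})$, or she cuts off so many resellers that at least as much is lost.

Her parent cannot recover this income, because her scale is private and heavy-tailed. The users cannot be made to replace it, because they can pose as resellers. We choose $k$ comparable to the revenue $T$ that is still flowing upward. Each level then removes $\Omega(\sqrt{T\ln T})$ from the flow. It falls from $m$ to a constant within $O(\sqrt{m/\ln m})$ levels and decays geometrically afterwards. See Appendix A.2. ∎

Theorems 2 and 4(a) place the worst-case threshold for PRMs at $m=\Theta(d^2\log d)$. A constant factor in thickness separates a guarantee of $\frac34\Pi_r$ from an exponentially small share.

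## 7 Conclusion

Profit reallocation does not survive side payments when prices are personalized. With one price per product and uncertain attendance, it recovers almost all of the integrated revenue in sufficiently thick markets. The necessary worst-case thickness for PRMs is of order $d^2\log d$.

Our side deals concern one sale, between a seller and her direct buyers. We do not treat contracts spanning several generations, false identities or duplicate listings, off-platform delivery, negative valuations, or platform-imposed price floors. Each is a natural next step. It also remains open whether nonlinear rules can save the factor $\log d$, and how much less thickness suffices in special families such as homogeneous markets.

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 2: Local Guarantee

Write $A=A_i$ and $\sigma=A/m$. The hypotheses imply $\gamma\ge7/8$, $\delta\le2^{-12}$ and $m\ge\delta^{-2}$. For the equilibrium deal, with its random price $p$, put
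$$P=\mathbb E\sum_jx_jp,\qquad Q=\mathbb E\sum_jx_jY_j,\qquad B=\mathbb E\sum_jb_j,\qquad S=\mathbb E\sum_jx_j(p-s_j)^+.$$
The quantity $S$ measures purchases that need a rebate. We have $X_i=P+Q$, and (2) and (3) give
$$B\ge a(A-Q-\gamma P). \tag{6}$$

For $t\ge0$ define
$$N(t)=\sum_j\Pr[s_j\ge t],\qquad\Delta(t)=A-\sum_j\mathbb E[Y_j\mathbf 1\{s_j\ge t\}].$$
The function $\Delta$ is nondecreasing with values in $[0,A]$. Moreover,
$$\Delta(t)\ge tN(t)/2\quad(t\ge0),\qquad\qquad\Delta(t)\ge tm/4\quad(0\le t\le\sigma). \tag{7}$$
The first bound follows from the definition of $A$. The second is immediate if $\Delta(t)\ge A/2$. Otherwise $\sigma N(t)\ge A-\Delta(t)>A/2$, so $N(t)>m/2$ and the first bound applies.

**Step 1: Buyers pay only for influence.** Let $p'$ be the price when $j$ is silent and the others are truthful. It is independent of $v_j$ and has the law of $p$ given $v_j=0$. Admissibility gives
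$$\mathbb E[x_j(s_j-p)-b_j]\ge\mathbb E(s_j-p')^+.$$
Using $x(s-p)\le(s-p)^+-x(p-s)^+$ and $(s-p)^+=s-\min(s,p)$, we obtain
$$\mathbb Eb_j+\mathbb E[x_j(p-s_j)^+]\le\mathbb E\min(s_j,p')-\mathbb E\min(s_j,p).$$

Put $\varepsilon_j=\Pr[v_j=0]$ and $\phi_j(t)=\Pr[s_j\ge t]$. For $t>0$ let
$$\eta_j(t)=\frac{\phi_j(t)}{\varepsilon_j}\mathbf 1\{v_j=0\}-\mathbf 1\{s_j\ge t\},\qquad\eta(t)=\sum_j\eta_j(t).$$
Since $\min(s_j,p)=\int_0^{\min(p,\sigma)}\mathbf 1\{s_j\ge t\}\,dt$, summing over $j$ yields
$$B+S\le\mathbb E\int_0^{\min(p,\sigma)}\eta(t)\,dt. \tag{8}$$
For fixed $t$, the $\eta_j(t)$ are independent, have mean zero, and are at most $1/\varepsilon$. Absent players have $s_j=0$, so $\phi_j\le1-\varepsilon_j$ and
$$\mathbb E\eta_j^2=\phi_j^2/\varepsilon_j+\phi_j\le\phi_j/\varepsilon.$$

**Step 2: Bounding the total influence.** For $0<t\le\sigma$ let $\bar N(t)=8\Delta(t/2)/t$. By (7), $\bar N(t)\ge\max\{2N(t),m\}$. Set
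$$\theta(t)=\sqrt{\frac{\varepsilon\ln m}{\bar N(t)}}\le\varepsilon,\qquad\lambda(t)=\frac{\ln m}{\theta(t)}\le\delta\sqrt{m\bar N(t)}.$$
Because $e^y\le1+y+y^2$ for $y\le1$, we have $\mathbb Ee^{\theta\eta}\le e^{\theta^2N/\varepsilon}\le\sqrt m$. Therefore
$$\mathbb E(\eta-\lambda)^+\le\frac1\theta\,\mathbb Ee^{\theta(\eta-\lambda)}\le\frac1{\theta\sqrt m}\le\delta\lambda.$$
For $u\le\sigma$, the monotonicity of $\Delta$ and the bound $u\le8\Delta(u/2)/m$ from (7) give
$$\int_0^u\lambda(t)\,dt\le\delta\sqrt{8m\Delta(u/2)}\cdot2\sqrt u\le16\delta\,\Delta(u/2).$$
Insert $\eta\le\lambda+(\eta-\lambda)^+$ into (8), and integrate the second term over all of $[0,\sigma]$. This gives
$$B+S\le16\delta\,\big(\mathbb E\Delta(p/2)+\delta A\big). \tag{9}$$

**Step 3: From $\Delta$ to realized sales.** The price depends on the valuations, so we need a bound that is uniform in $t$. Let
$$\hat\Lambda(t)=\sum_jY_j\mathbf 1\{s_j<t\},\qquad\Lambda(t)=\mathbb E\hat\Lambda(t)=\Delta(t)-\Delta(0)\le m\sigma.$$
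Since $e^{-y}\le1-y/2$ on $[0,1]$, independence gives
$$\mathbb E\exp\big((\Lambda(t)-2\hat\Lambda(t))/(2\sigma)\big)\le1\qquad\text{for each }t.$$

The sets $\{(j,v):s_j(v)<t\}$ are nested and finite in number. For each integer $k\ge0$ for which it is possible, choose $t_k$ with $\Lambda(t_k)\ge k\sigma$ whose set is smallest. There are at most $m+1$ such points. For any $t$ and $k=\lfloor\Lambda(t)/\sigma\rfloor$, we have $\hat\Lambda(t)\ge\hat\Lambda(t_k)$ and $\Lambda(t)\le\Lambda(t_k)+\sigma$. Bounding the maximum of the exponentials by their sum and applying Jensen's inequality,
$$\mathbb E\sup_t\big(\Lambda(t)-2\hat\Lambda(t)\big)\le\sigma+2\sigma\ln(m+1)\le4\delta^2A\le\delta A.$$
As $\Delta(0)\ge0$, it follows that
$$\mathbb E\Delta(p/2)\le2\big(\Delta(0)+\mathbb E\hat\Lambda(p/2)\big)+\delta A=2\Big(A-\mathbb E\sum_jY_j\mathbf 1\{s_j\ge p/2\}\Big)+\delta A.$$

If $s_j<p/2$, then $Y_j\le8s_j/a\le8(p-s_j)/a$. Thus $Q\le\mathbb E\sum_jY_j\mathbf 1\{s_j\ge p/2\}+8S/a$, and
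$$\mathbb E\Delta(p/2)\le2(A-Q)+16S/a+\delta A. \tag{10}$$

**Step 4: The lower bound.** Combining (6), (9) and (10),
$$a(A-Q-\gamma P)\le32\delta(A-Q)+\Big(\frac{256\delta}a-1\Big)S+32\delta^2A.$$
The coefficient of $S$ is nonpositive. Dividing by $a$ and using $32\delta/a=1-\gamma$ gives $\gamma(A-Q-P)\le(1-\gamma)\delta A$. Hence $X_i\ge(1-\delta)A$.

**Step 5: The upper bound.** Let $\hat N(t)=|\{j:s_j\ge t\}|$. By (7), $N(u)\le2A/u$. So for $t>0$,
$$t\hat N(t)\le2\int_{t/2}^t\hat N(u)\,du\le4A\ln2+2\int_0^\sigma(\hat N(u)-N(u))^+\,du.$$
Since $\mathbb E(\hat N-N)^+\le\frac12\sqrt N$, we get
$$\mathbb E\sup_tt\hat N(t)\le\big(4\ln2+\sqrt{8/m}\big)A\le3A.$$

Buyers with $s_j\ge p/2$ pay at most $p\hat N(p/2)$ in total. Every other buyer has $p\le2(p-s_j)$. Therefore $P\le6A+2S$.

By (9) and (6), $S\le32\delta A-B\le32\delta A+aX_i-aA\le aX_i$. Also $Q\le\sum_j\mathbb EY_j\le A$. So $X_i\le7A+2aX_i$, and $a\le1/16$ gives $X_i\le8A$.

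Finally, $Y_i\ge(1-a)(1-\delta)A\ge(1-2a)A$, and $aY_i\le8aA\le8s_i$ by (3). ∎

### A.2 Proof of Theorem 4: Tightness

**The market.** Fix $k_1=m$ and numbers $k_2,\dots,k_d\in(0,m]$, to be chosen below. Let $M$ and $n$ be large integers and take the complete $n$-ary tree of depth $d$. Each player is absent, a *user*, or a *reseller* with a positive rational *scale*. The root is a reseller of scale $1$. Each child of a reseller of scale $z$ and height $h$ is independently

- a user with valuation $z$, with probability $k_h/n$;
- if $h\ge2$, a reseller of *type* $t$ and scale $zM^{t-1}/n$, with probability $M^{-t}$, for each $t=1,\dots,M$;
- absent otherwise.

Children of users are absent. A reseller of scale $z$ has valuation $\zeta z$, for a fixed irrational $\zeta\in(0,1/M)$. A valuation thus determines its holder's kind and scale, so Assumption 1 holds. For $M\ge5$ and $n\ge4m$, Assumption 2 holds with $\varepsilon=1/2$.

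For $h\ge2$, the scales of the reseller children sum to $z$ in expectation. Hence a reseller of scale $z$ has $W_i\le wz$, where $w=d(m+1)$. Charging only at the last level shows that $\Pi_i\ge mz$. Her user children have $W_j=z$. Her reseller children have $W_j\le\omega z$, where $\omega=wM^{M-1}/n$. The market is therefore $m$-thick once $\omega<1$.

We keep $d$, $m$ and the $k_h$ fixed. All claims below are for $M$ large, and for $n$ large in terms of $M$. The symbol $o(1)$ denotes a quantity that vanishes as first $n$ and then $M$ tend to infinity, uniformly over rules, equilibria, sellers and histories.

Fix a reseller $i$ of height $h$, measure money in units of her scale, and write $k=k_h$. A child of type $t$ has scale $z_t=M^{t-1}/n$, so
$$M^{-t}z_t=\frac1{nM}. \tag{11}$$

**Threshold deals.** For an integer $\ell\ge1$, consider the following deal. If fewer than $\ell$ children report being users, the seller withholds. Otherwise she posts price $0$ and all reporting children buy. If exactly $\ell$ report being users, each of these pays $1$ on the side.

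This deal is admissible. A pivotal user gets utility $0$ whatever he does. A pivotal reseller who claimed to be a user would pay $1$ for something worth at most $\omega$. A non-pivotal child cannot affect her own utility.

The number $K$ of users is $\mathrm{Bin}(n,k/n)$, and the deal earns at least $\ell\Pr[K=\ell]$. For $\ell=\lfloor k\rfloor+1$ this tends to $k\Pr[\mathrm{Poi}(k)=\lfloor k\rfloor]$. By Stirling's formula there is an absolute constant $c_0\in(0,1/2]$ such that, under every rule and after every history,
$$U_i\ge g(k):=c_0\min\{k,\sqrt k\}. \tag{12}$$

**Users can pose as resellers.** Let $h\ge2$. In the equilibrium deal, put
$$y_{j,t}=\Pr[x_j=1\mid j\text{ has type }t],\qquad q=1-\frac1{nM}\sum_{j,t}y_{j,t}.$$
A user who reports type $t$ gets the product with probability $y_{j,t}$. He pays at most $\omega$ in expectation, because type $t$ has nonnegative utility. His truthful expected payment is therefore at most $1-y_{j,t}+\omega$. Averaging over $t$ and summing over $j$,
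$$\sum_j\mathbb E[\tau_j\mathbf 1\{j\text{ is a user}\}]\le kq+o(1). \tag{13}$$

#### Proof of part (b)

Choose $k_h=k_{h-1}-g(k_{h-1})$. We claim that every reseller of height $h$ has $U_i+R_i\le k_h+o(1)$, in units of her scale and after every history. For $h=1$ this follows from Lemma 1.

Let $h\ge2$. A child of type $t\ge2$ can report type $t-1$ and pay at most $wz_{t-1}=wz_t/M$ in expectation. By (12), the product is worth at least $g(k_{h-1})z_t$ to her at every price history. Her equilibrium utility is thus at least
$$z_t\big(y_{j,t-1}\,g(k_{h-1})-w/M\big).$$
This also holds for $t=1$ if we put $y_{j,0}=0$.

Now $\tau_j+x_jR_j$ equals $x_j(s_j+R_j)$ minus her utility. The induction hypothesis and $\zeta=o(1)$ give
$$\mathbb E[\tau_j+x_jR_j\mid\text{type }t]\le z_t\big(y_{j,t}\,k_{h-1}-y_{j,t-1}\,g(k_{h-1})+o(1)\big).$$
Multiply by $M^{-t}$ and sum over $j$ and $t$, using (11). Shifting the index $t$ costs at most $g(k_{h-1})/M=o(1)$. So resellers contribute at most $(1-q)k_h+o(1)$ to the sum in (1). Users have $R_j=0$ and contribute at most $qk_h+o(1)$ by (13). This proves the claim.

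While $k_h\ge1$, the sequence halves within $O(\sqrt{k_h})$ steps. It is therefore below $1$ after $O(\sqrt m)$ steps, and from then on it shrinks by the factor $1-c_0$ at each step. For suitable $c,C$ and $d\ge C\sqrt m$, we get $k_d\le e^{-cd}$. For large $M$ and $n$ we have $U_r\le2k_d$, while $\Pi_r\ge m\ge2$. ∎

#### Proof of part (a)

Under a PRM, $s_j$ depends only on $v_j$, and type $t$ has $s_j\le wz_t$. The types from $t$ upward have total probability at most $2M^{-t}$. Apply Fact 1 to each child, conditional on her being a reseller. This gives
$$\sum_j\mathbb E[\tau_j\mathbf 1\{j\text{ is a reseller}\}]\le n\max_t\,wz_t\cdot2M^{-t}=\frac{2w}M=o(1). \tag{14}$$

**Lemma 3.** *Let $\psi(k)=\min\{k,\sqrt{k\ln(e+k)}\}$. There is an absolute constant $c_1\in(0,1]$ such that, under one price and any PRM, every reseller of height at least two has $U_i+kq\ge c_1\psi(k)$.*

*Proof.* For $k$ below any absolute constant this follows from (12), so let $k$ be large. Put
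$$\ell=\big\lfloor k-\tfrac14\sqrt{k\ln k}\big\rfloor,\qquad\kappa=k-\ell.$$
If $U_i>\kappa/2$ we are done. Assume that $U_i\le\kappa/2$. We show that $q\ge k^{-1/5}/3$, which suffices.

Write $\pi_j=\pi(j,i)$. Let $D$ be the seller's expected royalty from her children's descendants if all present children buy. Honest pricing at $0$ and at $1$ shows that
$$D\le U_i,\qquad\frac kn\sum_j\pi_j\le U_i. \tag{15}$$

*The seller earns noticeably more than $D$.* Only resellers generate royalties. So the threshold deal with parameter $\ell$ earns
$$\ell\Pr[K=\ell]+D\Pr[\mathrm{Bin}(n-1,k/n)\ge\ell].$$
Let $\varphi=\Pr[\mathrm{Poi}(k)=\ell]$. Then
$$\Pr[\mathrm{Poi}(k)<\ell]\le\varphi\sum_{u\ge1}(\ell/k)^u=\varphi\ell/\kappa.$$
Stirling's formula gives $\ell\varphi=\Theta(\sqrt k\,e^{-\kappa^2/(2k)})=\Theta(k^{15/32})$. Since $D\le\kappa/2$,
$$U_i-D\ge\ell\varphi/2-o(1)\ge k^{0.45}. \tag{16}$$

*The price is not always near zero.* In the equilibrium deal,
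$$U_i-D\le\sum_j\mathbb E[\pi_jpx_j+b_j].$$
By (14), resellers contribute at most $o(1)$ to this sum. Put $f=\min(p,1)$. For a user,
$$\pi_jpx_j+b_j=x_j\big(1-(1-\pi_j)p\big)-\big[x_j(1-p)-b_j\big].$$
The first term is at most $1-(1-\pi_j)f$. The bracket is his utility. Its expectation is at least $\mathbb E[1-f\mid v_j=0]$, the utility of silence. The users' contribution is therefore at most $\mathbb E[f(\eta+H)]$, where
$$\eta=\sum_j\Big(\frac{k\,\mathbf 1\{v_j=0\}}{n\Pr[v_j=0]}-\mathbf 1\{j\text{ is a user}\}\Big),\qquad H=\sum_j\pi_j\mathbf 1\{j\text{ is a user}\}.$$
As in Step 1 of Appendix A.1, $\mathbb E\eta^2\le2k$. By (15), $\mathbb EH^2\le U_i^2+U_i$. Cauchy–Schwarz, the bound $f^2\le f$ and (16) give
$$k^{0.45}\le\sqrt{\mathbb Ef}\,\big(\sqrt{2k}+U_i+1\big)+o(1)\le\sqrt{\mathbb Ef}\,\sqrt{k\ln k}+o(1).$$
Hence $\mathbb Ef\ge k^{-1/5}$, and the event $G=\{p>n^{-1/2}\}$ has probability at least $k^{-1/5}-o(1)$.

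*Such prices exclude resellers.* Let $J=\{j:\pi_j\le1/2\}$. By (15) and $U_i\le k/4$, we have $|J|\ge n/2$. On $G$, each purchase by a member of $J$ sends at least $n^{-1/2}/2$ out of $\mathrm{Subtree}(i)$. Since $R_i\le w$, the expected number of such purchases is at most $2w\sqrt n$.

For each $t$, the number of type-$t$ children in $J$ has mean at least $M^{-t}n/2$ and standard deviation at most $\sqrt n$. Counting those who do not buy on $G$,
$$M^{-t}\sum_j(1-y_{j,t})\ge\Pr[G]\,M^{-t}n/2-(2w+1)\sqrt n.$$
Dividing by $nM^{-t}$ and averaging over $t$ gives $q\ge\Pr[G]/2-o(1)\ge k^{-1/5}/3$. ∎

To finish part (a), set $T_1=m$ and, for $h\ge2$,
$$k_h=T_{h-1}/2,\qquad T_h=T_{h-1}-c_1\psi(k_h)>0.$$
We claim that every reseller of height $h$ has $R_i\le T_h+o(1)$ in units of her scale. For $h=1$ this follows from Lemma 1. For $h\ge2$, the induction hypothesis and (11) bound the children's expected remittances by $(1-q)T_{h-1}+o(1)$. Then (1), (13) and (14) give
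$$U_i+R_i\le k_hq+(1-q)T_{h-1}+o(1)=T_{h-1}-k_hq+o(1). \tag{17}$$
Subtracting $U_i$ and applying Lemma 3 proves the claim. At the root, (17) gives $U_r\le2T_{d-1}$ for large $M$ and $n$.

While $T_h\ge2$, the sequence halves within $O(\sqrt{T_h/\ln T_h})$ steps. It is therefore below $2$ after $O(\sqrt{m/\ln m})$ steps. From then on $\psi(k_h)=k_h$, so it shrinks by the factor $1-c_1/2$ at each step. For suitable $c,C$ and $d\ge C\sqrt{m/\ln m}$, we get $T_{d-1}\le e^{-cd}$. Since $\Pi_r\ge2$, this gives $U_r\le e^{-cd}\,\Pi_r$. ∎
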